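# COMMON-ORDER IDENTIFIABILITY VIA EXTREME CHILD VALUES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that residual independence recovers a causal order shared by several additive noise models. It assumes bounded smooth structural functions and log-concave noise, and it requires the parent noise of each edge to have a kink or a super-exponential tail in some environment. Its proof tracks how the kinks of a node's noise interact with those of its children. We give a shorter proof that avoids this interaction by conditioning only on child values far from the origin. There, an independent residual would force the conditional law of the node's noise to stay fixed, yet the child values can be chosen to tilt that law either way. The argument is elementary and self-contained. It proves the full theorem and shows that log-concavity is unnecessary.

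## 1 INTRODUCTION AND RELATED WORK

This paper concerns the *residual criterion* for sinks: regress one variable on all the others and check whether the residual is independent of the regressors. For example, if $Y=f(X)+N$ with $N$ independent of $X$, then $Y$ passes this test. To recover the causal direction, one must prove that $X$ fails it. In a larger graph, one must prove this for a node with several children, which may also influence one another.

Hoyer et al. (2009) and Zhang & Hyvärinen (2009) study the two-variable question through a differential equation. Peters et al. (2014) extend identifiability to general graphs and justify a sink-removal procedure going back to Mooij et al. (2009). The differential equation involves third derivatives, so it covers neither Laplace noise nor structural functions that are only $C^1$. In nonlinear independent component analysis, Manring & Huang (2026) use the fact that two log-densities with a smooth difference must have matching kinks. We use that fact too. Their theorem concerns real analytic mixing maps and does not address the residual criterion.

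The closest work is Anonymous (2026), whose Theorem 1 establishes the criterion across environments and underlies their STORM algorithm. Their Appendix D.1 is the only earlier proof of this theorem that we know. From it we take the factorization of the conditional density, the comparison of its translates, and the use of a bounded density ratio against light tails. That proof also notes, within a kink count, that large child values make the child factors smooth. Our observation is that the entire proof can be carried out at such values, provided both signs are allowed. Every borrowed step is proved below.

**Contributions.**

- **A simpler proof (§3.2, Appendix A.1).** One identity handles both the kink case and the tail case. The derivative-jump calculation, the non-cancellation argument, the implicit function theorem and the case split on the children's noise are no longer needed.
- **Weaker assumptions (§2).** The common order and the structure shifts are identifiable without log-concavity.

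## 2 PROBLEM SETUP

**Notations.** Each environment $e\in[E]=\{1,\dots,E\}$ has a directed acyclic graph (DAG) $G^e$ on the same finite node set $V$, with parent sets $\mathrm{pa}_e(j)$. The union graph $G_\cup$ contains the edges of all the $G^e$. A *valid common order* is a topological order of $G_\cup$. A node $j\in R\subseteq V$ is a *common sink* of $R$ if it has no child in $R$ in any environment.

Let $q$ be a positive density on $\mathbb R$. A *kink* of $q$ is a point where $\log q$ is not differentiable. For log-concave $q$, this agrees with the definition in Anonymous (2026). The density has a *super-exponential tail* if $-\log q(t)/|t|\to\infty$ as $t\to+\infty$ or as $t\to-\infty$.

**Causal models across environments.** Environment $e$ follows the additive noise model (ANM)

$$X_j^e=f_j^e\big(X^e_{\mathrm{pa}_e(j)}\big)+N_j^e,\qquad j\in V,\tag{1}$$

with mutually independent, mean-zero noises. For $j\in R\subseteq V$, the regression residual is

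$$\varepsilon^e_{R,j}:=X_j^e-\mathbb E\big[X_j^e\mid X^e_{R\setminus\{j\}}\big].$$

**Assumption 1 (Union graph acyclicity).** *The graph $G_\cup$ has no directed cycle.*

**Assumption 2 (Regularity).** *The functions $f_j^e$ are bounded and $C^1$. The noises have densities $q_j^e$ that are positive, continuous, and $C^1$ off a finite set.*

**Assumption 3 (Edgewise noise condition).** *Each edge $j\to k$ of $G_\cup$ occurs in some environment $e$ in which $q_j^e$ has a kink or a super-exponential tail.*

**Assumption 4 (Causal minimality).** *In no environment is the law of $X^e$ Markov to a proper subgraph of $G^e$.*

These are Assumptions 1–4 of Anonymous (2026), with log-concavity deleted from the second. Thus finite Gaussian mixtures, for instance, are now allowed at every node.

We use Assumption 4 only through a standard consequence (cf. Peters et al., 2014): *no structural function is constant in one of its arguments.* Otherwise, Eq. (1) would also be an ANM on the graph with that edge deleted, and its law would be Markov to the smaller graph.

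## 3 PROPOSED PROOF

### 3.1 Overview of Methodology

Condition on the values $u$ of all remaining variables except $X_j$. The density of $N_j$ is then proportional to $q_j(t)W_u(t)$, where the weight $W_u(t)$ is the likelihood of the children of $j$. In general, $W_u$ inherits kinks from the children's noise, and these cause most of the work in the earlier proof.

Because the structural functions are bounded, a child far from the origin must have noise far from the origin, whatever the value of $t$. Its kinks then never enter $W_u$. We show that these conditioning values alone refute residual independence.

### 3.2 Identifiability Guarantees

**Identifiability of common causal order.** The following statement contains Theorem 1 of Anonymous (2026).

**Theorem 1 (Identifiability of common order).** *Let Eq. (1) and Assumptions 1–4 hold, and let $R$ be obtained from $V$ by successively deleting common sinks. Then, for $j\in R$,*

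$$j\text{ is a common sink of }R\iff \varepsilon^e_{R,j}\perp\!\!\!\perp X^e_{R\setminus\{j\}}\ \text{ for every }e\in[E].$$

*Deleting such nodes one at a time exhausts $V$, and the reversed deletion sequence is a valid common order.*

*Proof sketch.* Suppose that $j$ has a child and an independent residual. Then the conditional densities of $N_j$ at two values $u,u'$ differ by a shift $c$. If all children are far from the origin at both values, then $\log q_j(t+c)-\log q_j(t)$ is bounded and $C^1$. A kink or a super-exponential tail forces $c=0$, so $W_u$ and $W_{u'}$ are proportional. However, choosing the child values in causal order gives $W_u(s)>W_u(s')$ and $W_{u'}(s)<W_{u'}(s')$ for suitable $s,s'$. Appendix A.1 gives the complete proof. □

**Identifiability of causal structure shifts.** For completeness, we check that Proposition 1 of Anonymous (2026) also holds under our assumptions. Given a valid common order $\pi$, let $P$ be the set of predecessors of $j$. For $k\in P$, put

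$$\Delta^{e,\pi}_{j,k}:=\mathbb E\Big[\big(\mathbb E[X_j^e\mid X_P^e]-\mathbb E[X_j^e\mid X^e_{P\setminus\{k\}}]\big)^2\Big].$$

**Proposition 1 (Identifiability of parent set).** *Under Eq. (1) and Assumptions 1, 2 and 4, a predecessor $k$ belongs to $\mathrm{pa}_e(j)$ exactly when $\Delta^{e,\pi}_{j,k}>0$.*

Together with Theorem 1, this determines every $G^e$ from the observed laws, and hence every structure shift $\mathrm{pa}_{e_1}(j)\,\triangle\,\mathrm{pa}_{e_2}(j)$.

**Example: Assumption 3 cannot also be deleted.** Let $X$ have density proportional to $e^x/\{(1+e^x)(1+2e^x)\}$, and let

$$Y=f(X)+N,\qquad f(x)=\log\frac{1+e^x}{1+2e^x},$$

where $N$ is standard logistic and independent of $X$. The function $f$ is bounded, smooth and nonconstant, and both densities are smooth and log-concave. Taking the constant $\mathbb E[X]$ as the root's structural function, Assumptions 1, 2 and 4 hold. The joint density is proportional to

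$$\frac{e^{x+y}}{(1+e^x+e^y+2e^{x+y})^2}.$$

This is symmetric in $x$ and $y$, so the root $X$ passes the residual criterion just as the sink $Y$ does. The law of $(e^X,e^Y)$ is one of the distributions with Pareto conditionals of Arnold (1987).

**Comparison with the earlier proof.** Table 1 lists what each proof does after the shared factorization. The main saving is in the kink case, which is the longest part of the earlier proof and takes one sentence here.

*Table 1: Steps of the two proofs.*

| Task | Anonymous (2026), Appendix D.1 | This paper |
|---|---|---|
| Kinks of the children | Compute derivative jumps of compositions, treat critical points separately, and exclude cancellation by log-concavity | Not needed |
| Kink of the parent | Create an extra kink by the implicit function theorem, compare counts on two open sets, then treat smooth children separately | A kink at $t$ gives one at $t+c$ |
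| Light tail | Use concavity to obtain a divergent derivative, then integrate it | Sum bounded increments |
| Contradiction with minimality | Identify the residual with $N_j$, then compute a conditional mean from two independence relations | Choose child values one at a time |

## 4 CONCLUSION

Conditioning on extreme child values reduces common-order identifiability to one identity and one construction. It also shows that the children's noise needs no shape restriction beyond the regularity in Assumption 2.

**Limitations.** Like the earlier proof, ours relies on bounded structural functions and noise with full support. Assumption 3 is sufficient, and we do not characterize the models that are identifiable without it. The results concern population distributions and give no finite-sample guarantee for STORM.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* In every environment, $R$ contains the parents of all its nodes. Hence $X_R^e$ is itself an ANM, with positive density $\prod_{v\in R}q_v^e\big(x_v-f_v^e(x_{\mathrm{pa}_e(v)})\big)$. If $j$ is a common sink, then $X^e_{R\setminus\{j\}}$ includes the parents of $j$ and is a function of the noises other than $N_j^e$. So $\varepsilon^e_{R,j}=N_j^e$ is independent of it.

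Now let $j$ not be a common sink. Assumption 3 gives an environment in which the set $C$ of children of $j$ in $R$ is nonempty and $q_j$ has a kink or a super-exponential tail. Fix this environment, drop the index $e$, and put $U=X_{R\setminus\{j\}}$. Suppose, for a contradiction, that $\varepsilon_{R,j}\perp\!\!\!\perp U$.

For $v\in C$, let $g_v(t,u):=f_v\big(f_j(u_{\mathrm{pa}(j)})+t,\ u_{\mathrm{pa}(v)\setminus\{j\}}\big)$ be the value of $f_v$ when $N_j=t$ and $U=u$. By the product formula, the conditional density of $N_j$ given $U=u$ is proportional to

$$q_j(t)\,W_u(t),\qquad W_u(t):=\prod_{v\in C}q_v\big(u_v-g_v(t,u)\big).$$

For fixed $u$, the arguments of the $q_v$ stay in a compact set, so $\log W_u$ is bounded. Choose $M>0$ so large that every $q_v$, $v\in C$, is $C^1$ on $\{z:|z|>M-\sup|f_v|\}$. Then $\log W_u$ is also $C^1$ whenever $u$ lies in the open set

$$\Omega:=\{u:\ |u_v|>M\text{ for all }v\in C\}.$$

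**Step 1: for any $s,s'$, the ratio $W_u(s)/W_u(s')$ is constant on $\Omega$.** We have $N_j=\varepsilon_{R,j}+a(U)$, where $a(U)=\mathbb E[N_j\mid U]$. By independence, for almost every $u$, the conditional law of $N_j$ is the law of $\varepsilon_{R,j}$ shifted by $a(u)$. These values of $u$ are dense in $\Omega$, because $U$ has a positive density.

Take two such values $u,u'\in\Omega$. Their conditional densities are continuous and are translates of each other. So there are constants $c,\lambda$ with

$$\log q_j(t+c)-\log q_j(t)=\log W_u(t)-\log W_{u'}(t+c)+\lambda\qquad\text{for all }t\in\mathbb R.\tag{2}$$

Suppose that $c\ne0$.

- The right side is $C^1$, so a kink of $q_j$ at $t_0$ would give kinks at $t_0+c,\ t_0+2c,\dots$, whereas $q_j$ has only finitely many.
- The right side is bounded, so summing Eq. (2) along the multiples of $c$ gives $|\log q_j(nc)|=O(|n|)$ as $n\to\pm\infty$. Thus neither tail is super-exponential.

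This contradicts the choice of environment. Hence $c=0$, and Eq. (2) says that $W_u$ and $W_{u'}$ are proportional. The ratio $W_u(s)/W_u(s')$ is therefore constant on a dense subset of $\Omega$, and by continuity on all of $\Omega$.

**Step 2: for some $s,s'$, this ratio takes values on both sides of $1$.** For any $v\in C$ and $b,b'\in\mathbb R$, there is a $y$ with

$$|y|>M\quad\text{and}\quad q_v(y-b)\ge q_v(y-b'),\quad\text{strictly if }b\ne b'.\tag{3}$$

Indeed, if $b>b'$, the difference of the two densities integrates over $(M,\infty)$ to $\int_{M-b}^{M-b'}q_v>0$. If $b<b'$, it integrates over $(-\infty,-M)$ to $\int_{-M-b'}^{-M-b}q_v>0$. If $b=b'$, any $|y|>M$ works.

List $C$ in a topological order, and let $k$ be its first element. No parent of $j$ or of $k$ lies in $C$, and minimality says that $f_k$ is not constant in $x_j$. We can therefore fix the coordinates of $u$ outside $C$, and numbers $s,s'$, so that $g_k(s,u)\ne g_k(s',u)$.

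Now assign the coordinates in $C$ in the listed order. On reaching $v$, the numbers $b=g_v(s,u)$ and $b'=g_v(s',u)$ depend only on coordinates already assigned. Set $u_v$ equal to a $y$ from Eq. (3). The resulting $u$ lies in $\Omega$. Each factor of $W_u(s)$ is at least the corresponding factor of $W_u(s')$, and the factor for $k$ is strictly larger. Thus $W_u(s)>W_u(s')$.

Repeating the construction with $s$ and $s'$ exchanged gives $u'\in\Omega$ with $W_{u'}(s)<W_{u'}(s')$. This contradicts Step 1 and proves the equivalence.

Finally, $G_\cup$ is acyclic, so every nonempty $R$ has a common sink and the deletions exhaust $V$. Each node is deleted after all its children in $G_\cup$, so the reversed sequence is a valid common order. □

### A.2 Proof of Proposition 1

*Proof.* Drop the index $e$. The set $P$ contains the parents of $j$ and none of its descendants, so $\mathbb E[X_j\mid X_P]=f_j(X_{\mathrm{pa}(j)})$. By the tower property, $\Delta^\pi_{j,k}=0$ exactly when this variable is almost surely a function of $X_{P\setminus\{k\}}$. That is the case if $k$ is not a parent.

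Suppose it is the case for a parent $k$, and view $f_j$ as a function of $x_k$ and $z=x_{P\setminus\{k\}}$. Since $X_P$ has a positive density, Fubini's theorem gives $f_j(x,z)=f_j(x',z)$ for Lebesgue-almost every $(x,x',z)$. By continuity this holds everywhere, contradicting minimality. □
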